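# Offline Minimax Learning for Multi-Stage Public-Private Information Games with Strategic Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning in multi-stage zero-sum games in which players hold private information and reveal it through their actions. Suppose first that only the public transitions are unknown, and that each is governed by a publicly observed label in a set $\mathcal Z$. Under unilateral coverage $C^\star$, our algorithm PPA-Prox has expected exploitability $\tilde O(H^3\sqrt{C^\star|\mathcal Z|/n})$ over $H$ stages. The bound does not depend on the number of private types or of public outcomes, and it is polylogarithmic in the number of actions. In contrast, solving the pessimistic empirical game can leave a constant gap at every sample size. When the private dynamics are also unknown and have $K$ parameters, we show that the minimax rate is $\sqrt{C^\star(|\mathcal Z|+K)/n}$, up to logarithms and a polynomial in $H$. We also give a guarantee under general function approximation of the private dynamics.

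## 1 Introduction

Offline reinforcement learning seeks a good policy from a fixed log of interactions. Two principles make this statistically efficient. Pessimism removes the need to cover every policy (Jin et al., 2021; Rashidinejad et al., 2021). Dynamic programming removes the need to learn the transition model, because a transition matters only through the mean of one value function (Kearns and Singh, 1999).

Both principles extend to fully observed zero-sum Markov games. With $S$ states, $A$ and $B$ actions, and unilateral coverage $C^\star$, about $C^\star S(A+B)/\varepsilon^2$ samples suffice, up to horizon factors (Cui and Du, 2022b; Yan et al., 2022). In negotiations and card games, however, players also hold private information. Liu et al. (2026) analyzed offline learning with public and private information for games with a single stage. They left open the multi-stage case, where beliefs evolve and players signal.

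Signaling breaks the usual argument for the second principle. The continuation value now depends on the players' beliefs. These beliefs depend on the learner's earlier strategy, which is itself fitted to the data. The learner can therefore steer play toward the beliefs at which its sample is most misleading. Existing methods avoid this either by estimating whole transition distributions (Uehara and Sun, 2022) or by paying for every information set (Bai et al., 2022; Fiegel et al., 2023). The first cost grows with the number of transition outcomes. The second is typically exponential in the horizon.

We show that public transitions require neither cost. Our contributions are the following.

- **Learning with Strategic Signaling.** For any known private-information structure, PPA-Prox needs $\tilde O(H^6C^\star|\mathcal Z|/\varepsilon^2)$ samples per stage (Theorem 4.1). If the public state is a controlled Markov chain, an equilibrium is learned from $\tilde O(H^6C^\star S(A+B)/\varepsilon^2)$ samples per stage, where $S$ counts only the *public* states. Up to horizon factors, this is the rate for games without private information.
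- **Failure of One-Shot Pessimism.** Solving the pessimistic empirical game can be $1/10$-exploitable at every sample size, even with two stages, binary actions and perfect coverage (Proposition 3.3).
- **Minimax Rates with Unknown Beliefs.** We determine the minimax rate when all dynamics are unknown, up to logarithms and horizon factors (Theorem 5.1 and Proposition 3.4). A public transition costs one parameter per label. Once a single bit of its label is hidden, it can cost one parameter per label *and outcome*. Theorem 5.2 treats general classes of private dynamics.

## 2 Preliminaries

We consider a two-player zero-sum game with $H\ge2$ stages. All sets are finite. The initial public context $c_1\in\mathcal C$ is fixed, and stage $h$ proceeds as follows.

1. Nature draws signals $x_h=(x_h^0,x_h^1,x_h^2)\in\mathcal X_h$ from $b_h(\cdot\mid w_h)$. The **private label** $w_h=\psi_h(c_{1:h},x_{1:h-1},a_{1:h-1})\in\mathcal W_h$ may be the entire history. Player $i$ sees $x_h^i$, and nobody sees $x_h^0$.
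2. The players simultaneously choose $a_h=(a_h^1,a_h^2)\in\mathcal A_{1,h}\times\mathcal A_{2,h}$.
3. If $h<H$, the **public label** $z_h=\phi_h(c_{1:h},x_{1:h},a_{1:h})\in\mathcal Z$ is announced. Then $c_{h+1}\sim P_h(\cdot\mid z_h)$ is drawn and announced.

At the end, Player 2 pays Player 1 the amount $r(c_{1:H},x_{1:H},a_{1:H})\in[0,1]$. The maps $\psi,\phi,r$ are known. An unknown stage reward is represented as a hidden Bernoulli signal at the following stage, and so becomes part of $b$. We write
$$N_h=\prod_{t\le h}|\mathcal A_{1,t}||\mathcal A_{2,t}|,\qquad N=N_H .$$

Taking $z_h=(c_h,a_h^1,a_h^2)$ gives stochastic games with a public Markov state and persistent or evolving private types. Taking $|\mathcal Z|=1$ gives games driven by exogenous public shocks, such as prices or board cards. The contextual games of Liu et al. (2026) are obtained with one stage that draws the context, one stage of play, and one stage that draws the reward.

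### 2.1 Information Constraints and Prescriptive Policies

At stage $h$, player $i$ knows $o_h^i=(c_{1:h},z_{1:h-1},x^i_{1:h},a^i_{1:h-1})$. A policy $\pi_i\in\Pi_i$ maps each $o_h^i$ to a distribution over actions. A *sequence* is a pair $\sigma_h=(o_h^i,a_h^i)$. The *plan* of $\pi_i$ is the vector
$$p(\sigma_h)=\prod_{t\le h}\pi_i(a_t^i\mid o_t^i).$$
By perfect recall, the plans of player $i$ form a polytope $\mathcal P_i$, and expected payoffs are bilinear in the two plans (von Stengel, 1996). We use policies and plans interchangeably. We write $\mathbb E^Q_{\pi_1,\pi_2}$ for expectation over play under the public kernel $Q$, and $\mathbf E$ for expectation over the data.

### 2.2 Offline Data

For each $h<H$, the learner has $n$ independent pairs $(z,c')$ with $z\sim\mu_h$ and $c'\sim P_h(\cdot\mid z)$. When $b$ is unknown, it also has, for each $h\le H$, $n$ independent pairs $(w,x)$ with $w\sim\mu'_h$ and $x\sim b_h(\cdot\mid w)$. These datasets are mutually independent, and $\mu,\mu'$ are unknown. They can be obtained by splitting $2Hn$ logged episodes of any behavior policy.

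### 2.3 Minimax Objective and the Exploitability Gap

Let $V(\pi_1,\pi_2)=\mathbb E^P_{\pi_1,\pi_2}[r]$ and $V^\star=\max_{\pi_1}\min_{\pi_2}V(\pi_1,\pi_2)$. We evaluate the learner by
$$\mathrm{Gap}(\hat\pi_1)=V^\star-\min_{\pi_2}V(\hat\pi_1,\pi_2).$$
The opponent thus responds with knowledge of the true game and of the learned policy. Throughout,
$$\lambda=\log(2\cdot5^HNn).$$
With at most $A\geq2$ actions per player, $\lambda=O(H\log A+\log n)$. The notation $\tilde O$ hides only powers of $\log A$ and $\log n$.

## 3 Information Asymmetry and Coverage Analysis

### 3.1 Unilateral Prescriptive Coverage

Let $d_h^{\pi_1,\pi_2}$ denote the law of a stage-$h$ label under $(\pi_1,\pi_2)$.

**Assumption 3.1 (Unilateral Coverage).** There are a maximin policy $\pi_{1,\star}$ and a constant $C^\star$ such that $d_h^{\pi_{1,\star},\pi_2}(z)\le C^\star\mu_h(z)$ for all $h$, $z$ and $\pi_2\in\Pi_2$. When $b$ is unknown, we also require $d_h^{\pi_{1,\star},\pi_2}(w)\le C^\star\mu'_h(w)$.

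This is a one-sided, multi-stage form of the conditions of Cui and Du (2022a) and Liu et al. (2026). It asks for coverage of labels only. Our main bound uses the integrated coefficient
$$C_\Sigma(\pi_1)=\max_{h<H}\ \sup_{\pi_2\in\Pi_2}\ \sum_z\frac{d_h^{\pi_1,\pi_2}(z)}{\mu_h(z)},\qquad 0/0=0 .$$

**Lemma 3.2 (Integrated Coverage).** Under Assumption 3.1, $C_\Sigma(\pi_{1,\star})\le C^\star|\mathcal Z|$. If $z_h=(c_h,a_h^1,a_h^2)$, then $C_\Sigma(\pi_{1,\star})\le C^\star|\mathcal C|\max_h|\mathcal A_{1,h}|$.

Its proof is in Appendix B.1.

### 3.2 Information Structure and Statistical Difficulty

PPA-Exact (Liu et al., 2026) solves an empirical game with count-based penalties. Its direct multi-stage extension returns a maximin policy for the empirical kernel, after subtracting a penalty that depends on the visited labels. Signaling defeats this method.

**Proposition 3.3 (Overfitting through Signaling).** For every $n$ there is a game with $H=2$, binary actions, known $b$, and $|\mathcal Z|=C^\star=1$ in which, for every dataset of size $n$, every maximin policy of the empirical game has gap at least $1/10$.

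Its proof is in Appendix B.2. With a single label the penalty is a constant, so it does not change the maximin policies. In the example, the learner sends a signal that is harmless under every sampled context and reveals its secret under every other context.

The next result applies to all learners.

**Proposition 3.4 (Minimax Lower Bounds).** Let $k,l\ge1$ be integers and let $C\ge2$. In each case below there is a family of games with $H=3$, binary actions and $C^\star\le C$ on which every learner has, for some member,
$$\mathbf E\,\mathrm{Gap}\ge\tfrac1{16}\min\{1,\sqrt{CD/n}\}.$$

- (a) $D=k$, with trivial signals and $|\mathcal Z|=2k+1$.
- (b) $D=kl$, with $|\mathcal Z|=1$ and a single unknown kernel, which has $2k+1$ private labels and $2l$ outcomes.

Its proof is in Appendix B.3. In (b), both players see the outcome of the unknown kernel and all but one bit of its label. A bound that is free of the number of outcomes therefore needs the label to be public.

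## 4 Offline Learning for Multi-Stage Asymmetric Games

In this section $b$ is known and arbitrary, and $P$ is unknown.

### 4.1 Empirical Estimators and Pessimistic Objective

**Folds.** Let $J=\lceil5\lambda\rceil$ and $\eta=1/(2J)$. If label $z$ occurs $n_h(z)$ times at stage $h$, form $J$ disjoint lists of $m_h(z)=\lfloor n_h(z)/J\rfloor$ of its outcomes, in order of appearance. Fold $j$ consists of the $j$-th list of every label. It defines an empirical kernel $\hat P^j$. If $m_h(z)=0$, every fold uses the dummy list $(c_1)$.

**Pessimism.** Define
$$\theta_h(z)=\min\Big\{1,\,4J\sqrt{\lambda/m_h(z)}\Big\},\qquad S_h=\prod_{t<h}\big(1-\theta_t(z_t)\big),$$
and, for $\ell\in[0,1]$,
$$r_\ell=S_H\,r-(1-S_H)\,\ell,\qquad f_\ell^Q(p)=\min_{y\in\mathcal P_2}\mathbb E^Q_{p,y}[r_\ell].$$
In words, play stops at label $z$ with probability $\theta_h(z)$, and Player 1 then pays a fine $\ell$.

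**Proximal objective.** Let $\mathbb E_0^Q$ denote expectation when both players act uniformly at random. For vectors indexed by a player's sequences, set
$$\langle u,u'\rangle_Q=\sum_{h=1}^H\omega_h\,\mathbb E_0^Q[u(\sigma_h)u'(\sigma_h)],\qquad\omega_h=25^{-h},$$
with associated seminorm $\|\cdot\|_Q$. Define
$$F^Q_{\ell,\tau}(u)=\max_{p\in\mathcal P_1}\big\{f_\ell^Q(p)-\tau\|p-u\|_Q^2\big\}.$$
Let $\mathrm{prox}^Q_{\ell,\tau}(u)$ be a maximizer, selected by a fixed rule that depends only on $(Q,\ell,\tau,u)$.

**Planting.** An empirical game says nothing about contexts that were never sampled. For a public history $v=(z_1,c_2,\dots,z_{h-1},c_h)$, we therefore overwrite the first entry of list $(t,z_t)$ by $c_{t+1}$, for each $t<h$. We write $\hat P^j[v]$ for the resulting empirical kernel, and $v(\sigma)$ for the public history contained in a sequence $\sigma$.

> **Algorithm 1: Public-Private Asymmetric Proximal Pessimism (PPA-Prox)**
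>
> 1. Set $u_0=0$. For $0\le j\le J$, let $\ell_j=1-j/J$ and $\tau_j=(3/2)^j/n$.
> 2. For $j=0,\dots,J-1$:
>    - For each public history $v$, compute $p_v=\mathrm{prox}^{\hat P^{j+1}[v]}_{\ell_j-\eta,\ \tau_j}(u_j)$.
>    - For each sequence $\sigma$ of Player 1, set $u_{j+1}(\sigma)=\frac12\big(u_j(\sigma)+p_{v(\sigma)}(\sigma)\big)$.
> 3. Return $\hat\pi_1(a\mid o)\propto u_J(o,a)$, taken to be uniform if these entries all vanish.

The algorithm does not need $C^\star$ or $\mu$. Each proximal step is a convex quadratic program of size polynomial in the game tree.

### 4.2 Sample Complexity Analysis

**Theorem 4.1 (Multi-Stage Exploitability Gap).** For every game, every $\mu$ and every $n\ge1$, the output of Algorithm 1 satisfies
$$\mathbf E\,\mathrm{Gap}(\hat\pi_1)\le\inf_{\pi_1\in\Pi_1}\Big\{\mathrm{Gap}(\pi_1)+240\,H\lambda^2\sqrt{C_\Sigma(\pi_1)/n}\Big\}.$$
In particular, under Assumption 3.1,
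$$\mathbf E\,\mathrm{Gap}(\hat\pi_1)\le240\,H\lambda^2\sqrt{\frac{C^\star|\mathcal Z|}{n}} .$$
If $z_h=(c_h,a_h^1,a_h^2)$, then $|\mathcal Z|$ may be replaced by $|\mathcal C|\max_h|\mathcal A_{1,h}|$.

The sizes of $\mathcal C$, $\mathcal X_h$ and $\mathcal W_h$ do not enter the two displayed bounds, even through a logarithm. Proposition 3.4(a) shows that the dependence on $C^\star$, $|\mathcal Z|$ and $n$ is optimal up to logarithms. If coverage holds for both players, running the algorithm for each of them gives an approximate Nash equilibrium.

**Proof Sketch.** The full proof is in Appendix A. It has three stages.

First, against a *fixed* opponent a player faces a single-agent problem, whose optimal values concentrate. Lowering the fine by $\eta$ pays for the sampling error. We need this only for two opponents per round, both defined by the true game. No uniform convergence over beliefs is used.

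Second, planting transfers guarantees from sampled histories to all histories. By exchangeability, the mean squared error of the planted solutions under $P$ equals that of the unplanted solution under $\hat P$.

Third, these facts show that the true proximal value $F^P_{\ell_j,\tau_j}(u_j)$ is nondecreasing in expectation, up to a negligible error, although $\tau_j$ grows geometrically. Initially this quantity is nearly the value of the pessimistic game. After $J$ rounds, $\tau_j$ is so large that it is nearly the guaranteed payoff of $u_J$ itself. Converting distances into payoffs costs a factor exponential in $H$, but this factor affects only $J$, and only through its logarithm.

## 5 Unknown Beliefs and General Function Approximation

We now let $b$ be unknown. This covers unknown type priors, type dynamics, hidden states and rewards.

### 5.1 Finite Private Dynamics

Let $K=\max_h|\mathcal W_h||\mathcal X_h|$. Let $\hat b$ be the empirical kernel, chosen arbitrarily at unobserved labels, and let $n_h'(w)$ be the label counts. Define
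$$\beta_h(w)=\min\Big\{1,\sqrt{\tfrac{|\mathcal X_h|+\lambda}{n'_h(w)}}\Big\},\qquad B=\min\Big\{1,\sum_h\beta_h(w_h)\Big\}.$$
We run Algorithm 1 with private dynamics $\hat b$ and payoff $r'=(2+r-2B)/3\in[0,1]$.

**Theorem 5.1 (Minimax Rate).** Under Assumption 3.1, this procedure satisfies
$$\mathbf E\,\mathrm{Gap}(\hat\pi_1)\le720\,H\lambda^2\sqrt{\frac{C^\star|\mathcal Z|}{n}}+80\,H\sqrt{\frac{\lambda C^\star K}{n}} .$$

Its proof is in Appendix C.1. Proposition 3.4 matches both terms. For $H\ge3$, $C^\star\ge2$, $|\mathcal Z|\ge3$ and $K\ge6$, the minimax gap is therefore
$$\min\Big\{1,\sqrt{C^\star(|\mathcal Z|+K)/n}\Big\},$$
up to a factor $O(H\lambda^2)$.

### 5.2 Version Space Pessimism

Suppose instead that $b$ belongs to a known finite class $\mathcal B$. Let $\mathrm{Lik}(b')$ be the product of $b'_h(x\mid w)$ over all private samples, and define
$$\hat{\mathcal B}=\Big\{b'\in\mathcal B:\ \mathrm{Lik}(b')\ge\frac{\max_{b''\in\mathcal B}\mathrm{Lik}(b'')}{|\mathcal B|\,n}\Big\}.$$
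We prepend a stage in which Player 2 secretly selects the dynamics $b'\in\hat{\mathcal B}$. This stage has one public label and leads surely to $c_1$, so its $n$ samples can be synthesized. We run Algorithm 1 on the enlarged game.

**Theorem 5.2 (Function-Approximation Exploitability Gap).** If $b\in\mathcal B$ and Assumption 3.1 holds, then
$$\mathbf E\,\mathrm{Gap}(\hat\pi_1)\le250\,H\big(\lambda+\log(5|\mathcal B|)\big)^2\sqrt{\frac{C^\star|\mathcal Z|}{n}} .$$

Its proof is in Appendix C.2. The theorem needs no model class for the public transitions. It also uses ordinary unilateral coverage, whereas the single-stage result of Liu et al. (2026) assumes coverage of the pointwise envelope of the version space. Its power of $\log|\mathcal B|$ is larger than theirs.

## 6 Related Work

**Pessimism in Offline Games.** Cui and Du (2022a) introduced unilateral coverage. Cui and Du (2022b) and Yan et al. (2022) obtained additive dependence on the action sets in fully observed games, and the latter bound is minimax optimal for a clipped coefficient. Liu et al. (2026) is the closest work. Li et al. (2022) study offline extensive-form games, with a convergence guarantee under uniform coverage. Our stopping penalty is a soft form of the absorbing state of Kidambi et al. (2020). The likelihood version space follows Uehara and Sun (2022).

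**Games with Asymmetric Information.** The theory of strategic revelation goes back to Aumann and Maschler (1995), and Kartik and Nayyar (2021) treat planning with known dynamics. Counterfactual regret minimization can be run on sampled chance moves (Lanctot et al., 2009), including public ones (Johanson et al., 2012). Its guarantees grow with the number of information sets, as do the optimal rates under bandit feedback (Bai et al., 2022; Fiegel et al., 2023). Liu et al. (2022) learn revealing partially observable games online by estimating the full model.

**Statistical Techniques.** Increasing regularization on fresh samples is an established tool in stochastic convex optimization (Allen-Zhu, 2018; Feldman et al., 2020; Davis et al., 2021). The planting identity is an exchangeability argument of the kind used in transductive prediction (Haussler et al., 1994) and conditional particle methods (Andrieu et al., 2010). Our contribution is to combine these tools with a decreasing fine in a multi-stage game, where the strategy must also be correct at histories absent from the data. Proposition 3.3 is inspired by failures of empirical risk minimization (Shalev-Shwartz et al., 2010; Feldman, 2016). Proposition 3.4 adapts standard single-agent constructions (Rashidinejad et al., 2021; Lee et al., 2023).

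## 7 Conclusion

Up to polynomial factors in the horizon, private types and strategic signaling do not increase the offline cost of unknown public dynamics. Additional data are needed only for unknown dynamics that are not public. Our guarantees are statistical, since the algorithm works on the full game tree. The optimal powers of $H$ and $\log|\mathcal B|$ remain open, as does linear function approximation of the public transitions.

## Appendix A: Proof of Theorem 4.1

**Convention 1 (counts).** In Sections A.1–A.4 we condition on the logged public labels. The functions $m_h$ and $\theta_h$ are then fixed, and all list entries are independent. If $m_h(z)=0$, then $\theta_h(z)=1$, so $r_\ell=-\ell$ on every play through that label. Replacing $P_h(\cdot\mid z)$ by the point mass at $c_1$ therefore changes no $f^P_\ell$. We make this replacement in Sections A.1–A.4, so that every list is an i.i.d. sample from $P$.

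**Convention 2 (conditional expectations).** Under uniform play, the probability of a partial history depends on $Q$ only through the factor
$$Q(v)=\prod_{t<h}Q_t(c_{t+1}\mid z_t),$$
where $v$ is its public history. Both players know $v$. Hence the law of the past given a player's information does not depend on $Q$. Neither do the transitions $\sigma_h\to z_h$ and $(\sigma_h,z_h,c_{h+1})\to o_{h+1}$ of that information. We denote these conditional expectations by $\mathbb E_0[\cdot\mid\cdot]$, and define them using any $Q$ with full support.

It also follows that
$$\langle u,u'\rangle_Q=\sum_\sigma\kappa(\sigma)\,Q(v(\sigma))\,u(\sigma)u'(\sigma),\tag{1}$$
with weights $\kappa\ge0$ that do not depend on $Q$.

In Sections A.1–A.3, $\hat P$ is the empirical kernel of one fold. "Fixed" means not depending on that fold. Put $\epsilon_0=2HNe^{-2\lambda}$.

### A.1 Planting

**Lemma A.1 (Planting Identity).** For every public history $v$ and every real function $G$ of a kernel,
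$$\mathbf E\big[\hat P(v)\,G(\hat P)\big]=P(v)\,\mathbf E\,G(\hat P[v]).$$
In particular, $\mathbf E\langle u,u'\rangle_{\hat P}=\langle u,u'\rangle_P$ for fixed $u,u'$.

*Proof.* Choose one position in each of the distinct lists $(t,z_t)$, $t<h$. The number $\hat P(v)$ is the average, over all such choices, of the indicator that the chosen entries are $c_2,\dots,c_h$.

Permuting a list changes neither $\hat P$ nor the law of the fold. So every choice contributes the same expectation as the choice of the first positions. For that choice the event has probability $P(v)$, and conditionally on it $\hat P$ has the law of $\hat P[v]$. Taking $G=1$ and using (1) gives the last claim. ∎

### A.2 Best Responses to a Fixed Opponent

**Lemma A.2 (Empirical Best Responses).** Consider either player. Fix a plan $y$ of the opponent, a payoff $R=\pm r_\ell$ with $\ell\in[0,1]$, and vectors $g,q$ indexed by the player's sequences. For a plan $p$ of the player, put
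$$L^Q(p)=\mathbb E^Q_{p,y}[R]+\langle g,p\rangle_Q .$$
Then every plan $\hat p$, which may depend on the fold, satisfies
$$\mathbf E\Big[L^{\hat P}(\hat p)-\eta\,\mathbb E^{\hat P}_{\hat p,y}[1-S_H]\Big]\le\max_pL^P(p)+\epsilon_0+\tfrac14\|g\|_P\big(\mathbf E\|\hat p-q\|_{\hat P}^2\big)^{1/2}.$$

*Proof.* Write $p_h,y_h,g_h,q_h$ for the values of these vectors at the realized stage-$h$ sequences. The likelihood ratio of $(p,y)$ to uniform play through stage $h$ is $N_hp_hy_h$. Thus
$$L^Q(p)=\mathbb E_0^Q\Big[Np_Hy_HR+\sum_h\omega_hg_hp_h\Big].$$

**Step 1: dynamic programming.** Let $A_h$ be the player's number of actions at stage $h$. For a function $U$ of $(\sigma_h,z_h,c)$, write $Q_hU=\sum_cQ_h(c\mid z_h)U(\sigma_h,z_h,c)$. Define the following fixed functions by backward recursion:
$$\begin{aligned}
D_H(\sigma_H)&=\omega_Hg_H+N\,\mathbb E_0[y_HR\mid\sigma_H],\\
G_h(o_h)&=A_h^{-1}\max_aD_h(o_h,a),\\
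U_h(\sigma_h,z_h,c)&=\mathbb E_0[G_{h+1}\mid\sigma_h,z_h,c_{h+1}=c],\\
D_h(\sigma_h)&=\omega_hg_h+\mathbb E_0[P_hU_h\mid\sigma_h].
\end{aligned}$$
Since $\sum_ap(o_{h+1},a)=p_h$, we have $\mathbb E_0[p_{h+1}D_{h+1}\mid o_{h+1}]\le p_hG_{h+1}$. Consequently,
$$\mathbb E_0^Q[\omega_hg_hp_h+p_{h+1}D_{h+1}]\le\mathbb E_0^Q[p_hD_h]+\mathbb E_0^Q[p_h(Q_h-P_h)U_h].$$
Likewise, $\mathbb E_0[p_1D_1]\le\mathbb E_0G_1$. All these inequalities are equalities for the greedy policy. Summing them with $Q=P$ shows that $\mathbb E_0G_1=\max_pL^P(p)$. Summing them with $Q=\hat P$ then gives
$$L^{\hat P}(\hat p)\le\max_pL^P(p)+\sum_{h<H}\mathbb E_0^{\hat P}\big[\hat p_h(\hat P_h-P_h)U_h\big].\tag{2}$$

Let $D^0,G^0,U^0$ be the functions obtained when $g=0$, and put $U^1=U-U^0$. We bound the contributions of $U^0$ and $U^1$ separately. In both steps we use that the probability of $(\sigma_h,z_h)$ under $\mathbb E_0^{\hat P}$ depends only on the lists of stages before $h$. It is therefore independent of $\hat P_h$, and its mean is the corresponding probability under $P$.

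**Step 2: the payoff part.** Let $M_h=N_h\mathbb E_0[y_h\mid\sigma_h,z_h]\in[0,N]$. By the recursion, $U_h^0(\sigma_h,z_h,c)$ is the maximum over continuation policies $\pi$ of
$$\mathbb E_0^P\Big[Ny_H\prod_{t>h}\pi(a_t\mid o_t)\cdot R\ \Big|\ \sigma_h,z_h,c_{h+1}=c\Big],$$
where $a_t$ denotes the player's own action. The nonnegative weight multiplying $R$ has conditional mean $M_h$ for every $c$, because $c_{h+1}$ is independent of the past given $z_h$.

Moreover, $r_\ell=-\ell+S_H(r+\ell)$ lies in $[-\ell,-\ell+2S_{h+1}]$, and $S_{h+1}$ is determined by $(\sigma_h,z_h)$. As $c$ varies, $U_h^0$ therefore stays in an interval of length $2S_{h+1}M_h$.

If $\theta_h(z_h)<1$, Hoeffding's inequality gives, for each $(\sigma_h,z_h)$ and with probability at least $1-e^{-2\lambda}$,
$$(\hat P_h-P_h)U_h^0\le2S_{h+1}M_h\sqrt{\lambda/m_h(z_h)}\le\eta\,S_h\,\theta_h(z_h)\,M_h .$$
If $\theta_h(z_h)=1$, the left side is zero. In all cases it is at most $2N$.

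Since $1-S_H=\sum_{h<H}S_h\theta_h(z_h)$, we also have
$$\mathbb E^{\hat P}_{\hat p,y}[1-S_H]=\sum_{h<H}\mathbb E_0^{\hat P}\big[\hat p_hS_h\theta_h(z_h)M_h\big].$$
Subtract $\eta$ times this quantity from the $U^0$ contribution to (2). Using $0\le\hat p_h\le1$, the expectation of the difference is at most
$$\sum_{h<H}\mathbf E\,\mathbb E_0^{\hat P}\Big[\big((\hat P_h-P_h)U_h^0-\eta S_h\theta_h(z_h)M_h\big)_+\Big]\le2HNe^{-2\lambda}=\epsilon_0 .$$
No union bound over types or contexts has been taken.

**Step 3: the proximal part.** We have
$$|G_h-G_h^0|\le A_h^{-1}\sum_a|D_h-D_h^0|(o_h,a)=\mathbb E_0\big[|D_h-D_h^0|\mid o_h\big].$$
Backward induction gives
$$|U_h^1|\le\mathbb E_0^P\Big[\sum_{t>h}\omega_t|g_t|\ \Big|\ \sigma_h,z_h,c_{h+1}\Big].$$
Put $\gamma_t=(\omega_t\mathbb E_0^Pg_t^2)^{1/2}$. By the inequalities of Jensen and Minkowski,
$$\big(\omega_h^{-1}\mathbb E_0^P[(U_h^1)^2]\big)^{1/2}\le\sum_{t>h}5^{-(t-h)}\gamma_t .$$
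Since $\sum_{s\ge1}5^{-s}=1/4$ and $\sum_t\gamma_t^2=\|g\|_P^2$, Young's convolution inequality yields
$$\sum_{h<H}\omega_h^{-1}\mathbb E_0^P[(U_h^1)^2]\le\|g\|_P^2/16.\tag{3}$$

Let $e_h=(\hat P_h-P_h)U_h^1$. At each $(\sigma_h,z_h)$, it has mean zero and variance at most $P_h[(U_h^1)^2]$. By the independence noted in Step 1,
$$\mathbf E\,\mathbb E_0^{\hat P}[q_he_h]=0,\qquad\mathbf E\,\mathbb E_0^{\hat P}[e_h^2]\le\mathbb E_0^P[(U_h^1)^2].$$
Cauchy–Schwarz and (3) now give
$$\sum_{h<H}\mathbf E\,\mathbb E_0^{\hat P}[\hat p_he_h]=\sum_{h<H}\mathbf E\,\mathbb E_0^{\hat P}[(\hat p_h-q_h)e_h]\le\tfrac14\|g\|_P\big(\mathbf E\|\hat p-q\|^2_{\hat P}\big)^{1/2}.$$
Combining this with (2) and Step 2 proves the lemma. ∎

### A.3 One Round of the Algorithm

**Lemma A.3 (Preservation of the Proximal Value).** Fix $u$, $\tau>0$ and $\ell\in[2\eta,1]$. Let
$$\tilde u(\sigma)=\mathrm{prox}^{\hat P[v(\sigma)]}_{\ell-\eta,\tau}(u)(\sigma),\qquad u^+=(u+\tilde u)/2 .$$
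Then
$$\mathbf E\,F^P_{\ell-2\eta,\ 3\tau/2}(u^+)\ge F^P_{\ell,\tau}(u)-2\epsilon_0 .$$

*Proof.* We bound $\mathbf EF^{\hat P}_{\ell-\eta,\tau}(u)$ from both sides. Note that $r_{\ell-\eta}=r_\ell+\eta(1-S_H)=r_{\ell-2\eta}-\eta(1-S_H)$.

**Step 1: lower bound.** Let $p^\circ=\mathrm{prox}^P_{\ell,\tau}(u)$, which is fixed. Apply Lemma A.2 to Player 2, with opponent $p^\circ$, payoff $R=-r_\ell$, $g=0$, and Player 2's empirical best response. This gives $\mathbf Ef^{\hat P}_{\ell-\eta}(p^\circ)\ge f^P_\ell(p^\circ)-\epsilon_0$. By Lemma A.1, $\mathbf E\|p^\circ-u\|^2_{\hat P}=\|p^\circ-u\|^2_P$. Hence
$$\mathbf EF^{\hat P}_{\ell-\eta,\tau}(u)\ge F^P_{\ell,\tau}(u)-\epsilon_0.\tag{4}$$

**Step 2: upper bound.** The function
$$(p,y)\mapsto\mathbb E^P_{p,y}[r_{\ell-2\eta}]-\tau\|p-u\|_P^2$$
is continuous, concave in $p$ and linear in $y$ on a product of polytopes. By the minimax theorem it has a saddle point $(q,y)$, which is fixed. Optimality of $y$ gives $\mathbb E^P_{q,y}[r_{\ell-2\eta}]=f^P_{\ell-2\eta}(q)$.

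Put $g=2\tau(u-q)$. By first-order optimality, $q$ maximizes the linear function $\mathbb E^P_{p,y}[r_{\ell-2\eta}]+\langle g,p\rangle_P$ over $\mathcal P_1$.

Let $\hat p=\mathrm{prox}^{\hat P}_{\ell-\eta,\tau}(u)$. Evaluating $\hat p$ against $y$ and expanding the square around $q$ gives
$$F^{\hat P}_{\ell-\eta,\tau}(u)\le\mathbb E^{\hat P}_{\hat p,y}[r_{\ell-\eta}]+\langle g,\hat p-q\rangle_{\hat P}-\tau\|u-q\|^2_{\hat P}-\tau\|\hat p-q\|^2_{\hat P}.$$
Write $\alpha=\|u-q\|_P$ and $\delta=(\mathbf E\|\hat p-q\|^2_{\hat P})^{1/2}$. Take expectations, using Lemma A.2 for Player 1 with $R=r_{\ell-2\eta}$, and Lemma A.1 for the fixed vectors. Since $\|g\|_P=2\tau\alpha$,
$$\begin{aligned}
\mathbf EF^{\hat P}_{\ell-\eta,\tau}(u)&\le f^P_{\ell-2\eta}(q)+\epsilon_0+\tfrac12\tau\alpha\delta-\tau(\alpha^2+\delta^2)\\
&\le f^P_{\ell-2\eta}(q)+\epsilon_0-\tfrac34\tau(\alpha^2+\delta^2).
\end{aligned}\tag{5}$$

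**Step 3: transfer to all histories.** Apply Lemma A.1 to each term of (1), with $G(Q)=(\mathrm{prox}^Q_{\ell-\eta,\tau}(u)(\sigma)-q(\sigma))^2$. This gives $\mathbf E\|\tilde u-q\|_P^2=\delta^2$. By convexity, $\mathbf E\|u^+-q\|_P^2\le(\alpha^2+\delta^2)/2$. The right side of (5) is therefore at most
$$\mathbf E\big[f^P_{\ell-2\eta}(q)-\tfrac32\tau\|q-u^+\|_P^2\big]+\epsilon_0\le\mathbf EF^P_{\ell-2\eta,\,3\tau/2}(u^+)+\epsilon_0 .$$
Combining this with (4) completes the proof. ∎

### A.4 Rounding and Iteration

The iterates need not be plans. The next lemma controls the final normalization. Put $\Lambda=2\cdot5^HN$, so that $e^\lambda=\Lambda n$.

**Lemma A.4 (Rounding).** Let $u\ge0$, and let $\pi_u$ be its normalization as in Algorithm 1. Then
$$f^P_0(\pi_u)\ge F^P_{0,\tau}(u)-\Lambda^2/(4\tau).$$

*Proof.* Let $p$ be any plan and $\pi$ a policy that induces it. At an information state $o$, put $s=\sum_ap(o,a)$ and $s'=\sum_au(o,a)$. Then $p(o,\cdot)=s\,\pi(\cdot\mid o)$ and $u(o,\cdot)=s'\pi_u(\cdot\mid o)$. The triangle inequality gives
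$$s\,\|\pi_u(\cdot\mid o)-\pi(\cdot\mid o)\|_1\le|s-s'|+\|u(o,\cdot)-p(o,\cdot)\|_1\le2\|u(o,\cdot)-p(o,\cdot)\|_1 .$$

Fix an opponent $y$, and couple the plays of $\pi$ and $\pi_u$ until their first disagreement. Since $r_0\in[0,1]$, their expected payoffs differ by at most
$$\sum_h\mathbb E^P_{p,y}\Big[\tfrac12\|\pi_u(\cdot\mid o_h)-\pi(\cdot\mid o_h)\|_1\Big]\le N\sum_h\mathbb E_0^P|u_h-p_h|\le\Lambda\|u-p\|_P .$$
The first inequality changes measure to uniform play, with likelihood ratio $N_{h-1}p_{h-1}y_{h-1}\le N_{h-1}s$. The second is Cauchy–Schwarz.

Hence $f_0^P(\pi_u)\ge f_0^P(p)-\Lambda\|u-p\|_P$. Use $\Lambda t\le\tau t^2+\Lambda^2/(4\tau)$ and maximize over $p$. ∎

We now iterate. Every plan has $\|p\|_P^2\le1/24$, so $F^P_{1,\tau_0}(0)\ge\max_pf_1^P(p)-1/(24n)$.

Apply Lemma A.3 in each round, conditionally on the earlier folds. Since $J\le6\lambda$ and $H\ge2$, the total loss is
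$$2J\epsilon_0\le12\,\lambda e^{-\lambda}\,H5^{-H}/n\le1/(2n).$$
At the end, $\ell_J=0$ and $\tau_J\ge e^{2\lambda}/n=\Lambda^2n$, because $5\log(3/2)>2$. Lemma A.4 then loses at most $1/(4n)$. Altogether, conditionally on the labels,
$$\mathbf Ef_0^P(\hat\pi_1)\ge\max_pf_1^P(p)-1/n.\tag{6}$$

### A.5 Removing the Conditioning

By Convention 1, inequality (6) holds for the original kernel $P$.

**Lemma A.5 (Oracle Inequality).** Let $\Theta=\min\{1,\sum_{h<H}120\lambda^2/\sqrt{n\mu_h(z_h)}\}$. Then
$$\mathbf E\min_{\pi_2}V(\hat\pi_1,\pi_2)\ge\max_{\pi_1}\min_{\pi_2}\mathbb E^P_{\pi_1,\pi_2}[r-2\Theta]-2/n .$$

*Proof.* At most $Hn$ pairs $(h,z)$ have $n\mu_h(z)\ge4J$. For each of them, the multiplicative Chernoff bound gives $n_h(z)\ge n\mu_h(z)/2$ except with probability $e^{-J/2}\le e^{-2\lambda}$. The total failure probability is at most $Hne^{-2\lambda}\le1/n$.

On the complementary event, these pairs have $m_h(z)\ge n\mu_h(z)/(4J)$, and so
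$$\theta_h(z)\le8J^{3/2}\sqrt{\frac{\lambda}{n\mu_h(z)}}\le\frac{120\lambda^2}{\sqrt{n\mu_h(z)}} .$$
For the remaining pairs, the middle expression exceeds $1$, so the bound holds as well. Thus $1-S_H\le\Theta$ on this event.

Now use (6), together with $r_0\le r$ and $r_1\ge r-2(1-S_H)$. The failure event costs at most a further $1/n$. ∎

*Proof of Theorem 4.1.* By Jensen's inequality, for every $\pi_1$ and $\pi_2$,
$$\mathbb E^P_{\pi_1,\pi_2}\Theta\le120(H-1)\lambda^2\sqrt{C_\Sigma(\pi_1)/n}.\tag{7}$$
Substitute this into Lemma A.5. The term $2/n$ is absorbed by replacing $H-1$ with $H$, since $C_\Sigma\ge1$. Lemma 3.2 gives the remaining claims. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.2

The first claim follows by summing Assumption 3.1 over $z$.

For the second, fix $h$ and $\pi_2$, and let $d$ be the law of $(c_h,a_h^1,a_h^2)$ under $(\pi_{1,\star},\pi_2)$. Change $\pi_2$ so that it always plays $a^2$ at stage $h$. Moves are simultaneous, so this does not change the marginal $d(c,a^1)$. Assumption 3.1 therefore gives $d(c,a^1)\le C^\star\mu_h(c,a^1,a^2)$ for every $a^2$. Hence
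$$\sum_{a^2}\frac{d(c,a^1,a^2)}{\mu_h(c,a^1,a^2)}\le C^\star .$$
Summing over $(c,a^1)$ proves the claim. ∎

### B.2 Proof of Proposition 3.3

At stage 1, Player 1 privately sees a uniform $x\in\{0,1\}^{2n}$ and chooses $a\in\{0,1\}$. The context $c=c_2$ is uniform on $[2n]$. At stage 2, Player 2 sees $a$ and all coordinates of $x$ except $x_c$, and guesses $x_c$. The payoff is
$$r=\tfrac14+\tfrac12\mathbf 1\{\text{the guess is wrong}\}+\frac{a\,\chi(x)}{40n},\qquad\chi(x)=(-1/2)^{\sum_ix_i}.$$

Let $p(x)=\Pr(a=1\mid x)$, and let $x^c$ be $x$ with coordinate $c$ flipped. On the pair $\{x,x^c\}$, the best guess errs with probability $\frac12(1-|p(x)-p(x^c)|)$. Under a kernel $Q$, the policy $p$ thus guarantees exactly
$$\frac12-\frac14\sum_cQ(c)\,\mathbb E_x|p(x)-p(x^c)|+\frac{\mathbb E_x[p\chi]}{40n}.\tag{8}$$

Let $T$ be the set of sampled contexts, and let $\bar p$ be the average of $p$ over the coordinates in $T$. Averaging one coordinate at a time shows that
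$$\mathbb E_x|p-\bar p|\le\tfrac12\sum_{c\in T}\mathbb E_x|p(x)-p(x^c)| .$$
The empirical kernel gives each $c\in T$ mass at least $1/n$. So replacing $p$ by $\bar p$ raises the empirical value (8) by at least $(\frac1{2n}-\frac1{40n})\mathbb E_x|p-\bar p|$. Every empirical maximin policy therefore has $p=\bar p$.

The average of $\chi$ over the coordinates in $T$ is $4^{-|T|}(-1/2)^{\sum_{i\notin T}x_i}$. The unique maximizer is consequently
$$p(x)=\mathbf 1\Big\{\sum_{i\notin T}x_i\text{ is even}\Big\}.$$
At least half of the contexts lie outside $T$, so its true value is at most $\frac12-\frac18+\frac1{40}=\frac25$. The policy $p=0$ guarantees $\frac12$. ∎

### B.3 Proof of Proposition 3.4

Player 2 has a single action. Stage 1 has a single label, and $c_2=i$ is uniform on $[k]$. Each family is indexed by $\xi\in\{\pm1\}^D$. Put $\Delta=\frac18\min\{1,\sqrt{CD/n}\}$. Labels not mentioned below are constant and are logged with probability one.

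**(a)** At stage 2, Player 1 chooses $a\in\{\pm1\}$, and the public label is $(i,a)$. The payoff is the indicator of an event $\{c_3=c^+\}$ that has probability $\frac12+\Delta a\xi_i$. Each label $(i,a)$ has logging probability $1/(Ck)$, and the remaining mass goes to one unused label. Then $C^\star\le C$, and
$$\mathrm{Gap}(\pi_1)=\frac{2\Delta}{k}\sum_i\pi_1(a\ne\xi_i\mid i).$$

**(b)** At stage 2, a uniform hidden sign $s$ is drawn. At stage 3, the private label is $(i,s)$. Both players see an outcome $(j,t)\in[l]\times\{\pm1\}$, which has probability $\frac1l(\frac12+\Delta st\xi_{ij})$. Player 1 then chooses a sign $a$ and receives $\mathbf 1\{a=s\}$. Each label $(i,s)$ has logging probability $1/(2Ck)$, and the remaining mass goes to one unused label. Then $C^\star\le C$. The triple $(i,j,t)$ is uniform, so
$$\mathrm{Gap}(\pi_1)=\frac{2\Delta}{kl}\sum_{i,j}\frac12\sum_t\pi_1(at\ne\xi_{ij}\mid i,j,t).$$

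In both cases the kernel at the unused label does not depend on $\xi$. The gap is $2\Delta$ times the average error probability of randomized estimates of the $D$ signs.

A sample concerns a given sign with probability at most $2/(CD)$, and it then reveals a coin with mean $\frac12\pm\Delta$. The KL divergence between these two coins is at most $16\Delta^2$. Flipping one sign therefore changes the law of the data by at most $32n\Delta^2/(CD)\le\frac12$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $\frac12$.

For uniform $\xi$, each sign is thus misestimated with probability at least $\frac14$. The average gap is at least $\Delta/2$. ∎

## Appendix C: Proofs for Section 5

In both proofs we condition on the private samples and then apply Lemma A.5 to the independent public samples.

### C.1 Proof of Theorem 5.1

**Step 1: concentration.** Consider an empirical distribution of $m$ samples on $\mathcal X_h$. By Hoeffding's inequality and a union bound over subsets, its total variation error exceeds $t$ with probability at most $2^{|\mathcal X_h|}e^{-2mt^2}$. At most $Hn$ labels are observed, and $\beta_h=1$ at the others. So with probability at least $1-1/n$,
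$$\mathrm{TV}\big(b_h(\cdot\mid w),\hat b_h(\cdot\mid w)\big)\le\beta_h(w)\quad\text{for all }h,w.$$

Apply the Chernoff bound to the labels with $n\mu'_h(w)\ge16\lambda$. With probability at least $1-1/n$, all of them satisfy
$$\beta_h(w)\le4\sqrt{\lambda|\mathcal X_h|/(n\mu_h'(w))}.$$
For the other labels this bound is trivial. By Jensen's inequality and Assumption 3.1, under $(\pi_{1,\star},\pi_2)$ and the true dynamics,
$$\mathbb E_bB\le4H\sqrt{\lambda C^\star K/n}.\tag{9}$$
Here the subscript indicates the private dynamics, and the public kernel is $P$. We assume that both events hold.

**Step 2: comparison of plays.** Fix any policy pair. Couple the plays under $b$ and $\hat b$ maximally at each step, until they disagree. On either one of the plays, let $T$ be the first stage at which $\sum_{h\le T}\beta_h(w_h)\ge1$, with $T=H+1$ if there is none. Whether $h<T$ is known before $x_h$ is drawn.

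The first disagreement occurs before $T$ with probability at most $\mathbb E\sum_{h<T}\beta_h(w_h)\le\mathbb EB$. Also, $\Pr(T\le H)\le\mathbb EB$. The two laws of play are therefore within total variation distance
$$2\min\{\mathbb E_bB,\ \mathbb E_{\hat b}B\}.\tag{10}$$

**Step 3: conclusion.** By (10), $V\ge\mathbb E_{\hat b}[r-2B]=3\,\mathbb E_{\hat b}[r']-2$ for every policy pair. Apply Lemma A.5 to the game $(\hat b,r')$, with comparator $\pi_{1,\star}$:
$$\mathbf E\min_{\pi_2}V(\hat\pi_1,\pi_2)\ge\min_{\pi_2}\mathbb E_{\hat b}[r-2B-6\Theta]-\frac6n\ge\min_{\pi_2}\mathbb E_b[r-20B-6\Theta]-\frac6n .$$
The last step uses (10) and the fact that $r-2B-6\Theta\in[-8,1]$.

Now substitute (7) and (9), and add $2/n$ for the failure events. The total $8/n$ is absorbed by replacing $H-1$ with $H$. ∎

### C.2 Proof of Theorem 5.2

Put $\gamma=\log(|\mathcal B|n)$, and define the Hellinger error
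$$\mathcal H(b')=\sum_h\mathbb E_{w\sim\mu'_h}\Big[1-\sum_x\sqrt{b_h(x\mid w)\,b'_h(x\mid w)}\Big].$$
The ratio $\rho=\mathrm{Lik}(b')/\mathrm{Lik}(b)$ satisfies $\mathbf E\rho\le1$ and $\mathbf E\sqrt\rho\le e^{-n\mathcal H(b')}$. Markov's inequality gives
$$\Pr(\rho>e^\gamma)\le e^{-\gamma},\qquad\Pr(\rho\ge e^{-\gamma})\le e^{\gamma/2-n\mathcal H(b')}.$$
By a union bound, with probability at least $1-2/n$, we have $b\in\hat{\mathcal B}$ and $\mathcal H(b')\le3\gamma/(2n)$ for all $b'\in\hat{\mathcal B}$. Assume that this event holds.

For any two distributions, $\mathrm{TV}(p,q)^2\le2(1-\sum_x\sqrt{p(x)q(x)})$. Fix $\pi_2$ and $b'\in\hat{\mathcal B}$. By stepwise coupling, Cauchy–Schwarz and Assumption 3.1, the laws of play of $(\pi_{1,\star},\pi_2)$ under $b$ and $b'$ are within total variation distance
$$\sqrt{2HC^\star\mathcal H(b')}\le\Delta:=\sqrt{3HC^\star\gamma/n}.$$

Player 1 has the same policies in the enlarged game as in the original game. Since Player 2 may select $b$, any payoff guaranteed in the enlarged game is also guaranteed in the true game. The enlarged game has $H$ public transitions, and its logarithmic factor is at most $\lambda'=\lambda+\log(5|\mathcal B|)$.

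Apply Lemma A.5 to the enlarged game, with comparator $\pi_{1,\star}$. Replacing $b'$ by $b$ in the expectation of $r-2\Theta\in[-2,1]$ costs at most $3\Delta$. Bounding $\Theta$ as in (7) and including the failure event,
$$\mathbf E\,\mathrm{Gap}(\hat\pi_1)\le240H\lambda'^2\sqrt{C^\star|\mathcal Z|/n}+3\Delta+4/n .$$
Since $\gamma\le\lambda'$ and $\lambda'\ge1$, the last two terms total at most $10H\lambda'^2\sqrt{C^\star|\mathcal Z|/n}$. ∎
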